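# Bayesian D-Optimal Designs under Matérn-Correlated Noise via Whitney Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies D-optimal sensor placement for linear Gaussian inverse problems with spatially correlated noise. The criterion is then not submodular, and existing guarantees degrade with the conditioning of the noise covariance. We remove this dependence when the noise is a Matérn field of fixed noninteger smoothness in a fixed dimension, plus optional independent errors. The forward operator and the candidate locations are arbitrary. The main tool is a finiteness principle for information gain, derived from Fefferman's work on Whitney's extension problem. First, we show that $O(k)$ of the $m$ candidates capture the information in the $k$ dominant singular values, up to an $O(\sqrt m)$ rescaling. Second, for each fixed $\varepsilon>0$, we give a polynomial-time algorithm that selects exactly $k$ sensors. Their information gain is at least a constant fraction of the optimum $\mathrm{OPT}$, and at least $(1-1/e-\varepsilon)\,\mathrm{OPT}-\varepsilon k$. Unless P = NP, the constant $1-1/e$ cannot be improved uniformly in the smoothness, and no constant is achievable for unrestricted noise.

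## 1. Introduction

In a Bayesian inverse problem, the quality of the reconstruction depends on where the data are collected. Optimal experimental design (OED) asks for the $k$ most informative sensors among $m$ candidates. The D-optimality criterion scores a design by its expected information gain.

For uncorrelated noise this problem has a good theory. The criterion is submodular, so greedy selection attains a fraction $1-1/e$ of the optimum [16, 18]. Eswar, Rao, and Saibaba [7] recast the problem as a column subset selection problem (CSSP) and obtained guarantees in terms of singular values. They asked whether their techniques extend to correlated noise.

Correlations change the problem, because one sensor can cancel the noise of another. Two nearby sensors can be almost useless separately and very informative together. This effect grows as the candidate set is refined, so bounds that involve the condition number of the noise covariance become vacuous.

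We show that, for the standard model of spatial noise, such cooperation is essentially confined to groups of bounded size. The reason comes from interpolation theory. Noise hides a signal when a smooth function of small norm interpolates that signal at the sensors. By a theorem of Fefferman, the existence of a Hölder-smooth interpolant can be tested on subsets of bounded size, however the points are arranged.

**Contributions and features.** The positive results assume a linear Gaussian model with Matérn noise of noninteger smoothness $\nu$ in $\mathbb R^d$ (Assumption 2.2). Their constants depend only on $\nu$, $d$, and the accuracy $\varepsilon$.

1. **Structural bounds**: The information per sensor of any design is at most a constant times the information in its best subset of bounded size (Theorem 3.2). The criterion is also nearly subadditive over suitable blocks of bounded size (Theorem 3.3).
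2. **Extension of CSSP**: We prove the spectral guarantee of [7] with $O(k)$ sensors and no condition number (Theorem 3.4). Oversampling is necessary. For $\nu<1$, which includes the exponential covariance, $2k$ sensors suffice.
3. **Approximation guarantee**: Greedy selection with bounded lookahead, combined with enumeration for small $k$, achieves a constant factor. It also achieves the factor $1-1/e-\varepsilon$, up to a loss of $\varepsilon$ per sensor (Corollary 4.2). The running time is polynomial, with an exponent depending on $\nu,d,\varepsilon$.
4. **Lower bounds**: Ordinary greedy selection has no constant-factor guarantee (Proposition 5.1). Achieving $1-1/e+\varepsilon$ is NP-hard for all sufficiently large half-integer $\nu$ (Theorem 5.2).

The proofs are collected in Section 6, and the hardness reductions in Appendix A.

## 2. Preliminaries

This section fixes notation, describes the model and earlier work, and states the extension theorem that we use.

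### 2.1. Notation and matrix preliminaries

We write $[m]=\{1,\dots,m\}$, $M_S$ for a principal submatrix, and $\preceq$ for the Löwner order. As in [7], $\Psi(M)=\log\det(I+MM^\top)$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $\nu$ and $d$.

Let $\Gamma\succ0$ and $K\succeq0$ be $m\times m$ matrices. Let $X\subseteq\mathbb R^m$ be a subspace with basis matrix $\Xi$. Denote the eigenvalues of the pencil $(\Xi^\top K\Xi,\ \Xi^\top\Gamma\Xi)$ by $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$, and put
$$
\phi_K(X)=\sum_i\log(1+\lambda_i(X)),\qquad \Theta_K(X)=\sum_i\lambda_i(X).
$$
A set $S\subseteq[m]$ stands for the coordinate subspace $\mathbb R^S$. The function $\phi_K(X)$ is nondecreasing in $K$ and in $X$. If $X'\subseteq X$ has codimension at most $j$, where $j>0$ is real, then Cauchy interlacing and concavity give
$$
\phi_K(X)-\phi_K(X')\le j\log\bigl(1+\Theta_K(X)/j\bigr).\tag{2.1}
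$$

For $M\succ0$, let $M/X=M-M\Xi(\Xi^\top M\Xi)^{-1}\Xi^\top M$. The next lemma expresses conditioning as a change of $K$ alone, so the structure of $\Gamma$ is preserved.

**Lemma 2.1 (Deflation).** The matrix $K^X=(\Gamma+K)/X-\Gamma/X$ is positive semidefinite. For every subspace $Y$,
$$
\phi_K(X+Y)-\phi_K(X)=\phi_{K^X}(X+Y)\ge\phi_{K^X}(Y).
$$
The largest eigenvalue of $(K^X,\Gamma)$ is at least the $(1+\dim X)$th largest eigenvalue of $(K,\Gamma)$.

*Proof.* Choose a basis in which $\Gamma=I$ and $X$ is spanned by the first coordinates. Then
$$
K^X=0\oplus\bigl(K_{22}-K_{21}(I+K_{11})^{-1}K_{12}\bigr).
$$
This is a Schur complement of $K+(I\oplus0)\succeq0$, and it differs from that matrix by a term of rank $\dim X$. The first and last claims follow. For the identity, write $X+Y=X\oplus Y_2$ with $Y_2\perp X$ and use the block determinant formula. ∎

### 2.2. Background on inverse problems and OED

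The data are $y=F\theta+\epsilon\in\mathbb R^m$. The parameter $\theta\sim\mathcal N(\mu_{\rm pr},\Gamma_{\rm pr})$ and the noise $\epsilon\sim\mathcal N(0,\Gamma)$ are independent. With $K=F\Gamma_{\rm pr}F^\top$, the D-optimality criterion is
$$
\phi(S)=\phi_K(S)=\log\det(\Gamma_S+K_S)-\log\det\Gamma_S .
$$
This is twice the expected information gain. For $k\le m$, we write $\mathrm{OPT}=\max_{|S|\le k}\phi(S)$.

Let $A=\Gamma_{\rm pr}^{1/2}F^\top\Gamma^{-1/2}$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$ and truncated SVD $U_k\Sigma_kV_k^\top$. Since $\lambda_i([m])=\sigma_i^2$, interlacing gives $\mathrm{OPT}\le\Psi(\Sigma_k)$. For white noise, [7] uses a strong rank-revealing QR factorization with parameter $f\ge1$ to find $k$ sensors with
$$
\phi(S)\ge\Psi\Bigl(\Sigma_k\big/\sqrt{1+f^2k(m-k)}\Bigr).\tag{2.2}
$$

**Assumption 2.2 (Matérn noise).** The candidates $x_1,\dots,x_m\in\mathbb R^d$ are distinct, $\nu>0$ is not an integer, and
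$$
\Gamma_{ij}=c_\nu(x_i-x_j)+\eta_i^2\delta_{ij},\qquad
c_\nu(x)=\int_{\mathbb R^d}\frac{e^{\mathrm i\omega\cdot x}}{(1+|\omega|^2)^{\alpha}}\,d\omega,\qquad \alpha=\nu+\frac d2 .
$$
The numbers $\eta_i\ge0$ are arbitrary and may vanish.

The common choices $\nu=\frac12,\frac32,\frac52$ are covered. So is any correlation length or geometric anisotropy, by a linear change of coordinates. Location-dependent variances are covered as well, because rescaling a sensor does not change $\phi$.

The reproducing kernel Hilbert space of $c_\nu$ is the Sobolev space $H^\alpha$. For $g=\int e^{\mathrm i\omega\cdot x}\hat g\,d\omega$, its norm is $\|g\|_{H^\alpha}^2=\int|\hat g|^2(1+|\omega|^2)^\alpha d\omega$. The standard minimum-norm interpolation formula reads
$$
v_T^\top\Gamma_T^{-1}v_T=\min\Bigl\{\|g\|_{H^\alpha}^2+\sum_{i\in T}z_i^2:\ v_i=g(x_i)+\eta_iz_i\ \text{ for } i\in T\Bigr\}.\tag{2.3}
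$$
It holds for any positive, even, integrable spectral density $\rho$, with squared norm $\int|\hat g|^2/\rho$.

**Challenges and related work.** With correlated noise, a column of $A$ no longer corresponds to a sensor. Bounding $\Gamma$ between multiples of the identity transfers (2.2), but it costs the square root of the condition number of $\Gamma$. Weighted empirical interpolation [6] is suggested in [7] as a possible route. Later work extends the CSSP viewpoint to Gaussian processes [4] and relates pivoted QR to submodularity [13].

Relaxations for correlated noise are developed in [1, 15, 19]. Greedy guarantees for nonsubmodular criteria [5, 14] rest on a submodularity ratio, which is bounded through spectral quantities of the instance. Proposition 5.1 implies that this ratio has no uniform positive lower bound under Assumption 2.2. We know of no earlier guarantee for this model that is uniform over forward operators and candidate sets.

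**Other related work.** Approximate conditional independence in Matérn fields is known as the screening effect [21]. It yields sparse factorizations on sufficiently regular point sets [20], whereas we must handle arbitrary ones. Greedy selection of groups has been used for set functions with bounded complementarities [11]. Our proofs borrow Bauerschmidt's finite range decomposition [2], the linear count of well-separated pairs [3], and the smallest-ball separator argument [12].

### 2.3. Whitney extension

Let $C^\nu$ be the space of functions on $\mathbb R^d$ whose derivatives up to order $\lfloor\nu\rfloor$ are bounded, and whose derivatives of order $\lfloor\nu\rfloor$ are Hölder continuous with exponent $\nu-\lfloor\nu\rfloor$.

**Theorem 2.3 (Fefferman [8, 9]).** There are constants $s_0$ and $C$, depending only on $\nu\notin\mathbb N$ and $d$, with the following property. Let $E\subset\mathbb R^d$ be finite, and let $b_x\in\mathbb R^n$ and $\eta_x\ge0$ for $x\in E$. Suppose that, for every unit vector $\theta$ and every $U\subseteq E$ with $|U|\le s_0$, some function $g$ satisfies
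$$
\|g\|_{C^\nu}\le1,\qquad |g(x)-b_x\cdot\theta|\le\eta_x\quad(x\in U).
$$
Then there is a linear map $\theta\mapsto g_\theta$ such that, for every unit vector $\theta$,
$$
\|g_\theta\|_{C^\nu}\le C,\qquad |g_\theta(x)-b_x\cdot\theta|\le C\eta_x\quad(x\in E).
$$

This combines the finiteness theorem of [8] with the linear extension theorem of [9], for the Whitney convex sets of jets $\{P:|P(x)|\le\eta_x\}$. Writing $g_\theta=G\cdot\theta$, we obtain $G:\mathbb R^d\to\mathbb R^n$ with $\|G\|_{C^\nu}\le C$ and $|G(x)-b_x|\le C\eta_x$. Here $\mathbb R^n$ carries the Euclidean norm, and $C$ does not depend on $n$.

For $\nu<1$ one can take $s_0=2$, by an elementary argument. The hypothesis gives $|b_x|\le1+\eta_x$ and $|b_x-b_y|\le|x-y|^\nu+\eta_x+\eta_y$. Scan the points with $\eta_x<1$ in order of increasing $\eta_x$, and keep $x$ if $|x-y|^\nu>\eta_x$ for all previously kept $y$. On the kept points, $b$ is bounded by $2$ and has Hölder constant at most $3$. Let $G$ be its classical Whitney extension. Every other point has either $\eta_x\ge1$, or a kept neighbor $y$ with $\eta_y\le\eta_x$ and $|x-y|^\nu\le\eta_x$. In both cases $|G(x)-b_x|\le C\eta_x$.

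## 3. Column subset selection with correlated noise

Section 3.1 explains what replaces the columns. Section 3.2 gives the structural bounds, and Section 3.3 derives the first algorithm.

### 3.1. Stencils in place of columns

Some assumption on the noise is unavoidable. The following observation adapts Natarajan's reduction for sparse approximation [17].

**Proposition 3.1.** Fix any $c>0$. Unless P = NP, no polynomial-time algorithm finds, for all $\Gamma\succ0$ and $K\succeq0$, at most $k$ sensors with $\phi(S)\ge c\cdot\mathrm{OPT}-k$.

*Proof.* See Appendix A. ∎

In the hard instances, all $k$ sensors must cooperate to cancel the noise. For Matérn noise, it is enough to consider *stencils*. These are vectors $\xi\in\mathbb R^m$ with at most $s_0$ nonzero entries, such as finite differences. The combined measurement $\xi^\top y$ has signal-to-noise ratio $\xi^\top K\xi/\xi^\top\Gamma\xi$, which takes the role of a squared column norm.

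### 3.2. Structural bounds on the D-optimality criterion

**Theorem 3.2 (Finiteness principle).** Under Assumption 2.2 there is $C_0=C_0(\nu,d)\ge1$ such that, for every $K\succeq0$ and every nonempty $T\subseteq[m]$,
$$
\Theta_K(T)\le C_0|T|\max_{U\subseteq T,\ 1\le|U|\le s_0}\lambda_1(U).\tag{3.1}
$$
Consequently $\phi_K(T)\le C_0|T|\,\mu_K(T)$, where
$$
\mu_K(T)=\max_{U\subseteq T,\ |U|\le s_0}\phi_K(U).
$$

*Proof.* See Section 6.1. ∎

For white noise, the analog of (3.1) says that a squared Frobenius norm is at most the number of columns times the largest squared column norm. That inequality underlies the analysis of column pivoting. Theorem 3.2 recovers it even when $\Gamma$ is nearly singular.

The next result reduces the leading constant to one, at the price of larger groups and a small additive error.

**Theorem 3.3 (Near subadditivity).** Under Assumption 2.2, for each $\varepsilon\in(0,1)$ there is an integer $s(\varepsilon)$, with $s_0\le s(\varepsilon)\le(2/\varepsilon)^{C}$, such that the following holds. Every $T\subseteq[m]$ contains disjoint sets $W_1,W_2,\dots$, each of size at most $s(\varepsilon)$, for which
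$$
\phi_K(T)\le\sum_l\phi_K(W_l)+\varepsilon|T|\bigl(1+\mu_K(T)\bigr)\qquad\text{for all }K\succeq0 .
$$

*Proof.* See Section 6.1. ∎

### 3.3. A CSSP algorithm for correlated noise

As in [7], we first compute a truncated SVD and then pivot. The pivots are now stencils.

**Algorithm 1 (OED via stencil pivoting).**

*Input:* $F$, $\Gamma_{\rm pr}$, $\Gamma$, and $k\le\operatorname{rank}A$. *Output:* a set of at most $s_0k$ sensors.

1. Compute $\Sigma_k$ and $V_k$. Set $K_k=\Gamma^{1/2}V_k\Sigma_k^2V_k^\top\Gamma^{1/2}$ and $X_0=\{0\}$.
2. For $j=1,\dots,k$, find a stencil $\xi_j$ maximizing $\xi^\top K_k^{X_{j-1}}\xi/\xi^\top\Gamma\xi$, and set $X_j=X_{j-1}+\operatorname{span}\{\xi_j\}$.
3. Return the union $S$ of the supports of $\xi_1,\dots,\xi_k$.

**Theorem 3.4.** Under Assumption 2.2, the output of Algorithm 1 satisfies $|S|\le s_0k$ and
$$
\phi(S)\ge\Psi\bigl(\Sigma_k/\sqrt{C_0m}\bigr).
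$$

*Proof.* See Section 6.1. ∎

This is the counterpart of (2.2). The benchmark $\Sigma_k$ reflects noise cancellation among all $m$ candidates, yet $s_0k$ sensors compete with it.

**Computational cost.** The forward operator enters only through the truncated SVD, which we take to be exact. Factoring $\Gamma$ costs $O(m^3)$ flops. Each pivot requires a low-rank update and $O(m^{s_0})$ eigenvalue problems of size at most $s_0$. For $\nu<1$ the search is over pairs, and the pivoting stage costs $O(km^2)$ flops.

## 4. Lookahead greedy approach

We now use exactly $k$ sensors and compare with the best design of the same size.

**Algorithm 2 (OED via greedy selection with lookahead $s$).**

*Input:* $K$, $\Gamma$, and integers $1\le s\le k\le m$. *Output:* a set of $k$ sensors.

1. Set $S=\emptyset$.
2. While $|S|<k$, add to $S$ a set $U\subseteq[m]\setminus S$ that maximizes $\bigl(\phi(S\cup U)-\phi(S)\bigr)/|U|$ subject to $1\le|U|\le\min\{s,k-|S|\}$.

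**Theorem 4.1 (Lookahead greedy).** Let Assumption 2.2 hold, let $S$ be the output of Algorithm 2, and put $\varrho=(k-s+1)/k$.

1. If $s\ge s_0$, then $\phi(S)\ge\bigl(1-e^{-\varrho/(2C_0s_0)}\bigr)\,\mathrm{OPT}$.
2. If $\varepsilon\in(0,1)$ and $s\ge s\bigl(\varepsilon/(2s_0)\bigr)$, then $\phi(S)\ge\bigl(1-e^{-\varrho/(1+\varepsilon)}\bigr)(\mathrm{OPT}-\varepsilon k)$.

*Proof.* See Section 6.2. ∎

**Corollary 4.2.** Fix $\nu\notin\mathbb N$, $d$, and $\varepsilon\in(0,1)$. Under Assumption 2.2, a deterministic algorithm using $m^{O(1)}$ real arithmetic operations on $K$ and $\Gamma$ finds $k$ sensors with
$$
\phi(S)\ge\max\Bigl\{c\cdot\mathrm{OPT},\ \ \bigl(1-\tfrac1e-\varepsilon\bigr)\mathrm{OPT}-\varepsilon k\Bigr\},
$$
where $c=1-e^{-1/(4C_0s_0)}$.

*Proof.* Let $s=s(\varepsilon/(4s_0))$. If $k<2s/\varepsilon$, enumerate all designs. Otherwise $\varrho\ge1-\varepsilon/2$. Apply Theorem 4.1 with accuracy $\varepsilon/2$, and use $\varrho/(1+\varepsilon/2)\ge1-\varepsilon$ and $e^{-1+\varepsilon}\le e^{-1}+\varepsilon$. ∎

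In particular, the ratio is at least $1-1/e-2\varepsilon$ whenever $\mathrm{OPT}\ge k$. Decreasing $\varepsilon$ gives the same conclusion for any fixed positive lower bound on $\mathrm{OPT}/k$. When $\mathrm{OPT}/k$ tends to zero, we prove only the ratio $c$.

**Computational cost.** Forming $K$ takes $m$ adjoint solves. The algorithm maintains $(\Gamma+K)/S$ and $\Gamma/S$, and each gain is read from two principal minors of order $|U|$. For fixed $s\ge2$, the selection costs $O(km^s)$ flops. Part 1 with $\nu<1$ needs only $s=2$. The lookahead in part 2 is large, so that part is a complexity result rather than a practical prescription.

## 5. Lower bounds

The instances in this section have $d=1$ and $\eta_i=0$. They embed in every dimension, because restricting $c_\nu$ to a line gives a multiple of the one-dimensional kernel.

**Proposition 5.1.** Let $\nu\notin\mathbb N$ and $p=\lceil\nu\rceil$.

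1. There are instances with $m=p+1$ and $\operatorname{rank}A=1$ along which $\sigma_1\to\infty$, while $\phi(S)\to0$ for all $|S|\le p$.
2. For every lookahead $s\le p$, the ratio $\phi(S)/\mathrm{OPT}$ of Algorithm 2 can be arbitrarily small.

*Proof.* See Section 6.3. ∎

Thus the oversampling factor in Theorem 3.4 and the lookahead in Theorem 4.1 must both be at least $\lceil\nu\rceil+1$. For $\nu<1$, the value $s_0=2$ is optimal.

**Theorem 5.2.** For every $\varepsilon>0$ there is $\nu_0$ such that the following holds for each fixed half-integer $\nu\ge\nu_0$. Unless P = NP, no polynomial-time algorithm, given $k$, rational locations, and a rational $F$, with $\Gamma_{\rm pr}=I$, always finds at most $k$ sensors with
$$
\phi(S)\ge(1-1/e+\varepsilon)\,\mathrm{OPT}-k .
$$

*Proof.* See Appendix A. ∎

## 6. Proofs

Throughout, $q=\lfloor\alpha\rfloor+1$. We fix a smooth cutoff $\chi:\mathbb R^d\to[0,1]$ that equals one on the unit ball and vanishes outside the ball of radius two.

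### 6.1. Proofs of Section 3

The space $H^\alpha$ embeds in $C^\nu$. The first lemma gives a converse on finite sets, with a loss that depends only on the number of points.

**Lemma 6.1.** Let $E\subset\mathbb R^d$ be finite, and let $G:\mathbb R^d\to\mathbb R^n$ satisfy $\|G\|_{C^\nu}\le1$. Then there is $u:\mathbb R^d\to\mathbb R^n$ with $u=G$ on $E$ and $\|u\|_{H^\alpha}^2\le C|E|$. Here the squared norm is summed over the $n$ components.

*Proof.* Choose nested sets $E_0\subseteq E_1\subseteq\cdots$, where $E_j$ is a maximal $2^{-j}$-separated subset of $E$. Order each $E_j$, and for $x\in E_j$ put
$$
\psi_{j,x}=\chi\bigl(2^j(\cdot-x)\bigr)\prod_{x'\in E_j,\ x'<x}\Bigl(1-\chi\bigl(2^j(\cdot-x')\bigr)\Bigr).
$$
By maximality, $\sum_x\psi_{j,x}=1$ on $E$. By separation, the supports at each level have bounded overlap, and the derivatives of order $l\le q$ are bounded by $C2^{jl}$.

Let $P_x$ be the Taylor polynomial of $G$ at $x$ of degree $\lfloor\nu\rfloor$. Put $u_j=\sum_{x\in E_j}\psi_{j,x}P_x$. For $J$ large enough, $u_J=G$ on $E$. Define $v_0=u_0$ and
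$$
v_j=\sum_{x\in E_j}\sum_{y\in E_{j-1}}\psi_{j,x}\,\psi_{j-1,y}\,(P_x-P_y)\qquad(j\ge1).
$$
On $E$ we have $v_j=u_j-u_{j-1}$. Hence $u=\sum_{j\le J}v_j$ interpolates $G$.

We next count the nonzero terms. Such a term in $v_j$, $j\ge1$, has $x\ne y$ and $|x-y|\le6\cdot2^{-j}$. Let $N_j$ be the number of these pairs, and let $N_0=|E_0|$. Charge each pair to the point that enters the nested sequence last, say at level $i\le j$. Both points lie in $E_i$, so $2^{-i}\le6\cdot2^{-j}$, and therefore $j\le i+2$. At each of these three levels, the charged point has at most $C$ partners. Thus $\sum_jN_j\le C|E|$.

By Taylor's theorem, the derivatives of order $l\le q$ of each term of $v_j$ are bounded by $C2^{-j(\nu-l)}$. The supports have volume at most $C2^{-jd}$ and bounded overlap. Put $a_j(\omega)=4^{j\alpha}(1+4^{-j}|\omega|^2)^q$. Since $2\alpha=2\nu+d$, Plancherel's theorem gives
$$
\int a_j\,|\hat v_j|^2\,d\omega\le CN_j .
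$$
Because $0<\alpha<q$, summing two geometric series gives $\sum_{j\ge0}1/a_j(\omega)\le C(1+|\omega|^2)^{-\alpha}$. The Cauchy–Schwarz inequality now yields
$$
\|u\|_{H^\alpha}^2\le C\sum_j\int a_j|\hat v_j|^2\,d\omega\le C|E|.\qquad∎
$$

*Proof of Theorem 3.2.* Write $K=BB^\top$, where $B$ has rows $b_i\in\mathbb R^n$. Let $\beta^2$ be the maximum in (3.1). If $\beta=0$, then $K_T=0$ and there is nothing to prove.

For $U\subseteq T$ with $|U|\le s_0$ and a unit vector $\theta$, the vector $v=B\theta$ satisfies $v_U^\top\Gamma_U^{-1}v_U\le\beta^2$. By (2.3) there is $g$ with $\|g\|_{H^\alpha}\le\beta$ and $|g(x_i)-b_i\cdot\theta|\le\beta\eta_i$ for $i\in U$. Since $\nu$ is not an integer, the Sobolev embedding gives $\|g\|_{C^\nu}\le C\beta$.

Theorem 2.3 therefore provides $G$ with $\|G\|_{C^\nu}\le C\beta$ and
$$
b_i=G(x_i)+\eta_iz_i,\qquad |z_i|\le C\beta\qquad(i\in T).
$$
Replace $G$ by the interpolant $u$ of Lemma 6.1. Applying (2.3) to each column of $B$ and summing, we get
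$$
\Theta_K(T)=\operatorname{trace}(\Gamma_T^{-1}K_T)\le\|u\|_{H^\alpha}^2+\sum_{i\in T}|z_i|^2\le C_0|T|\beta^2 .
$$

Finally, $\beta^2\le e^{\mu}-1$ for $\mu=\mu_K(T)$. Inequality (2.1) with $X'=\{0\}$, followed by Bernoulli's inequality, gives
$$
\phi_K(T)\le|T|\log\bigl(1+C_0(e^\mu-1)\bigr)\le C_0|T|\mu.\qquad∎
$$

For $W\subseteq[m]$, let $X_W$ be the space of $\xi\in\mathbb R^W$ such that $\sum_i\xi_iP(x_i)=0$ for every polynomial $P$ of degree less than $q$. Its codimension in $\mathbb R^W$ is at most $q^d$. The next lemma bounds the dependence between these measurements and distant ones, uniformly in the scale and in the number of points.

**Lemma 6.2 (Screening).** Let $R>0$ and $0<\delta\le1$. Suppose that $|x_i-z|\le R$ for $i\in W$, and $|x_i-z|>(1+\delta)R$ for $i\in V$. Then, for every subspace $Y\subseteq\mathbb R^V$ and every $K\succeq0$,
$$
\phi_K(X_W\oplus Y)\le\phi_K(X_W)+\phi_K(Y)+M(\delta),\qquad M(\delta)=C\delta^{-4q-2d}.
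$$

*Proof.* Translate $z$ to the origin, divide the locations by $R$, and divide $\Gamma$ and $K$ by $R^{2\nu}$. Then $W$ lies in the unit ball, and the spectral density becomes $\Lambda^{-\alpha}$ with $\Lambda=R^2+|\omega|^2$.

*Splitting the noise.* Following [2], choose an even Schwartz function $w\ge0$ on $\mathbb R$ with $w(0)>0$, with Fourier transform supported in $[-1,1]$, and with $\int_0^\infty r^{2\alpha-1}w(r)\,dr=1$. Then $\Lambda^{-\alpha}=\rho'+\rho''$, where
$$
\rho'=\int_0^\delta r^{2\alpha-1}w(r\sqrt\Lambda)\,dr,\qquad
\rho''=\int_\delta^\infty r^{2\alpha-1}w(r\sqrt\Lambda)\,dr .
$$
The function $w(r\sqrt\Lambda)$ is a superposition of the Klein–Gordon multipliers $\cos(r'\sqrt\Lambda)$ with $|r'|\le r$. By finite propagation speed, the kernel with spectral density $\rho'$ vanishes for $|x|>\delta$. The positivity of $w(0)$ and the rapid decay of $w$ give, with $L=q+d$,
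$$
\rho'\ge c\,\delta^{2\alpha}(1+\Lambda)^{-\alpha},\qquad
\rho''\le C\,\delta^{-2L}\Lambda^{-\alpha}(1+\Lambda)^{-L}.\tag{6.1}
$$
Split $\Gamma=\Gamma'+\Gamma''$ accordingly, placing the independent errors in $\Gamma'$. Then $\Gamma'\succ0$, $\Gamma''\succeq0$, and $\Gamma'$ has no nonzero entries between $W$ and $V$.

*Reduction to a trace.* Let $\Xi=[\xi_1,\xi_2,\dots]$ be a $\Gamma'$-orthonormal basis of $X_W$. For $\xi\in X_W$ and $\xi'\in Y$,
$$
(\xi+\xi')^\top\Gamma(\xi+\xi')\ge\xi^\top\Gamma'\xi .
$$
Hence, in the Gram matrix of $\Gamma$ on $X_W\oplus Y$, the Schur complement of the $Y$ block is at least $I$. Applying Fischer's determinant inequality to the Gram matrix of $\Gamma+K$, we obtain
$$
\phi_K(X_W\oplus Y)-\phi_K(X_W)-\phi_K(Y)\le\log\det(\Xi^\top\Gamma\Xi)\le\operatorname{trace}(\Xi^\top\Gamma''\Xi).
$$

*Bounding the trace.* Write $\xi(g)=\sum_i\xi_ig(x_i)$. The trace equals $\int\rho''(\omega)\sum_l|\xi_l(e^{\mathrm i\omega\cdot x})|^2\,d\omega$. Put
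$$
g_\omega(x)=\chi(x)\Bigl(e^{\mathrm i\omega\cdot x}-\sum_{j<q}\frac{(\mathrm i\omega\cdot x)^j}{j!}\Bigr).
$$
Then $\xi_l(e^{\mathrm i\omega\cdot x})=\xi_l(g_\omega)$, and Taylor's theorem gives $\|g_\omega\|_{H^q}\le C|\omega|^q$. Now use Bessel's inequality, formula (2.3) for $\rho'$, and (6.1):
$$
\sum_l|\xi_l(g_\omega)|^2\le\int\frac{|\hat g_\omega|^2}{\rho'}\le C\delta^{-2\alpha}(1+R^2)^\alpha|\omega|^{2q}\le C\delta^{-2\alpha}(1+\Lambda)^\alpha\Lambda^q .
$$
Since $q>\alpha$, the trace is at most
$$
C\delta^{-2\alpha-2L}\int(1+\Lambda)^{q-L}\,d\omega\le C\delta^{-4q-2d}\int(1+|\omega|^2)^{-d}\,d\omega .
$$
The last integral is finite and does not depend on $R$. ∎

*Proof of Theorem 3.3.* Put $N=|T|$ and $\mu=\mu_K(T)$. Let $\zeta=c\varepsilon^2$, with $c$ small enough that $\zeta\le\varepsilon$ and $\zeta\log(C_0/\zeta)\le\varepsilon/2$. Set
$$
J=\Bigl\lceil\frac{2\cdot9^d}{\zeta}\Bigr\rceil,\qquad
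b=\Bigl\lceil\max\Bigl\{\frac{2q^d}{\zeta},\ \frac{2M(1/(2J))}{\varepsilon}\Bigr\}\Bigr\rceil,\qquad
s(\varepsilon)=\max\{s_0,\,9^db\}.
$$
Then $s(\varepsilon)\le(2/\varepsilon)^C$.

We extract blocks from $T$ one at a time. While at least $b$ points remain, take a smallest closed ball $B(z,r)$ containing at least $b$ of them. Since $b\ge2$, we have $r>0$. The ball $B(z,2r)$ is covered by $9^d$ balls of radius $r/2$, so it contains at most $9^db$ remaining points.

Divide the region $r<|x-z|\le2r$ into $J$ shells of equal width. One of them, say $R<|x-z|\le R+r/J$, contains at most $9^db/J$ remaining points. Discard those points, and remove the remaining points of $B(z,R)$ as the next block. This block has between $b$ and $9^db$ elements. Every point left is farther than $(1+1/(2J))R$ from $z$.

The process gives blocks $W_1,\dots,W_\ell$ with $\ell\le N/b$, and a leftover set $W_{\ell+1}$ of fewer than $b$ points. Let
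$$
X=X_{W_1}\oplus\cdots\oplus X_{W_\ell}\oplus\mathbb R^{W_{\ell+1}} .
$$
Apply Lemma 6.2 to $W_1,\dots,W_\ell$ in turn, taking $Y$ to be the sum of the later spaces. By monotonicity,
$$
\phi_K(X)\le\sum_{l=1}^{\ell+1}\phi_K(W_l)+\ell\,M\bigl(1/(2J)\bigr)\le\sum_{l=1}^{\ell+1}\phi_K(W_l)+\frac{\varepsilon N}2 .
$$

The codimension of $X$ in $\mathbb R^T$ is at most $\ell(9^db/J+q^d)\le\zeta N$. By (2.1) and (3.1),
$$
\phi_K(T)-\phi_K(X)\le\zeta N\log\Bigl(1+\frac{C_0(e^\mu-1)}{\zeta}\Bigr)\le\zeta N\Bigl(\mu+\log\frac{C_0}\zeta\Bigr)\le\varepsilon N\mu+\frac{\varepsilon N}2 .
$$
Adding the two estimates completes the proof. ∎

*Proof of Theorem 3.4.* The nonzero eigenvalues of $(K_k,\Gamma)$ are $\sigma_1^2,\dots,\sigma_k^2$. Put $K'=K_k^{X_{j-1}}$. Since $\dim X_{j-1}\le j-1$, Lemma 2.1 gives $\Theta_{K'}([m])\ge\sigma_j^2$. By (3.1), the ratio attained by $\xi_j$ is at least $\sigma_j^2/(C_0m)$. A second use of Lemma 2.1 gives
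$$
\phi_{K_k}(X_j)-\phi_{K_k}(X_{j-1})\ge\log\bigl(1+\sigma_j^2/(C_0m)\bigr).
$$
Sum over $j$, and use $X_k\subseteq\mathbb R^S$ and $K_k\preceq K$. ∎

### 6.2. Proofs of Section 4

*Proof of Theorem 4.1.* Consider an iteration that starts from a set $S$ with $|S|\le k-s$. Let $\tau$ be the gain per sensor that it achieves. Let $O$ be an optimal design, and put $T=S\cup O$ and $K'=K^S$. Then $|T|\le2k$.

By Lemma 2.1 and the greedy rule, every $U\subseteq T$ with $|U|\le s$ satisfies
$$
\phi_{K'}(U)\le\phi(S\cup U)-\phi(S)\le\tau\,|U\setminus S| .
$$
In particular, $\mu_{K'}(T)\le s_0\tau$. Also, $\mathrm{OPT}-\phi(S)\le\phi(T)-\phi(S)=\phi_{K'}(T)$.

For part 1, Theorem 3.2 gives
$$
\mathrm{OPT}-\phi(S)\le2C_0s_0\,k\tau .
$$
For part 2, apply Theorem 3.3 with accuracy $\varepsilon/(2s_0)$. The blocks are disjoint, so $\sum_l|W_l\setminus S|\le k$. Hence
$$
\mathrm{OPT}-\phi(S)\le k\tau+\frac{\varepsilon k}{s_0}(1+s_0\tau)\le(1+\varepsilon)k\tau+\varepsilon k .
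$$

Both bounds have the form $Q-\phi(S)\le Dk\tau$. The pair $(Q,D)$ is $(\mathrm{OPT},\,2C_0s_0)$ in part 1 and $(\mathrm{OPT}-\varepsilon k,\,1+\varepsilon)$ in part 2. If $Q\le0$, the claim is trivial. Otherwise, adding the selected set $U$ multiplies the positive part of $Q-\phi(S)$ by at most $e^{-|U|/(Dk)}$. The iterations under consideration add at least $k-s+1$ sensors in total, and later iterations do not decrease $\phi$. Therefore the output satisfies $\phi(S)\ge(1-e^{-\varrho/D})Q$. ∎

### 6.3. Proofs of Section 5

Both lower bounds use one construction. Let $p=\lceil\nu\rceil$ and $\gamma=\nu-p+1\in(0,1)$. Take a family of $t$-element subsets of $[n]$, a spacing $0<h\le1/(p+t)$, and $\theta\sim\mathcal N(0,I_n)$.

The $j$th set receives the cluster of candidates $\{4j+ih:\ 0\le i<p+t\}$. The first $p$ candidates in the cluster see only noise. The other $t$ see the signals $h^{\nu-\gamma/2}\theta_e$, one for each element $e$ of the set.

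Call a cluster *active* for a design $S$ if it contains more than $p$ sensors of $S$. Let $n_S$ be the number of elements covered by the sets of the active clusters.

**Lemma 6.3.** With $C$ depending only on $\nu$ and $t$, every design $S$ satisfies
$$
\phi(S)\le n_S\log(1+Cm^2h^{-\gamma})+Cnm^2h^\gamma .
$$
If some of the sets partition $[n]$, then the union $S$ of their clusters satisfies $\phi(S)\ge n\log\bigl(h^{-\gamma}/(Cn)\bigr)$.

*Proof.* Let $i\in S$. Using the bump $\chi(4(\cdot-x_i)/h)$ in (2.3) gives $(\Gamma_S^{-1})_{ii}\le Ch^{-2\nu}$. If the cluster of $i$ is inactive, use instead the Lagrange polynomial of $x_i$ on the selected points of that cluster, multiplied by $\chi(\cdot-4j)$. Its degree is at most $p-1$, so $(\Gamma_S^{-1})_{ii}\le Ch^{-2(p-1)}$.

Let $H=F(S,:)^\top\Gamma_S^{-1}F(S,:)$, so that $\phi(S)=\log\det(I+H)$. The triangle inequality gives $H_{ee}\le Cm^2h^{-\gamma}$ for every $e$. It gives $H_{ee}\le Cm^2h^{\gamma}$ if no active cluster covers $e$. Hadamard's inequality proves the upper bound.

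For the lower bound, take the $t$ consecutive differences of order $p$ in each selected cluster. Because $p>\nu$, each has noise variance
$$
\int|e^{\mathrm i\omega h}-1|^{2p}(1+\omega^2)^{-\nu-1/2}\,d\omega\le Ch^{2\nu}.
$$
The joint noise covariance of these $n$ differences is therefore at most $Cnh^{2\nu}I$. After reordering, their signal matrix is $h^{\nu-\gamma/2}$ times a unit triangular matrix. Taking determinants gives the claim. ∎

*Proof of Proposition 5.1.* For part 1, take a single cluster with $n=t=1$, and let $h\to0$ in Lemma 6.3.

For part 2, put $k=p+1$ and add $k$ further candidates to this instance. Each observes its own independent parameter with signal variance $c_\nu(0)$. Move them far from each other and from the cluster. In the limit, each contributes exactly $\log2$, additively.

For small $h$, any set of at most $p$ sensors that meets the cluster has gain per sensor strictly below $\log2$. By continuity, at large finite separations the algorithm selects only the added candidates. Its value stays bounded as $h\to0$, while $\mathrm{OPT}\to\infty$. ∎

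## 7. Conclusions

This paper gives sensor placement guarantees for linear Gaussian inverse problems with Matérn noise of noninteger smoothness. They do not depend on the conditioning of the noise covariance. Pivoting on stencils extends the spectral bound of [7], with constant oversampling. Greedy selection with lookahead approaches the constant $1-1/e$, up to an arbitrarily small loss per sensor. No larger constant holds for the whole Matérn family unless P = NP.

Several questions remain. First, can the term $\varepsilon k$ in Corollary 4.2 be removed? Second, does Theorem 3.2 hold for integer $\nu$, where the Sobolev embedding used in its proof fails? Third, can the search over all groups of size $s$ be replaced by a practical geometric search? Fourth, what is the best approximation ratio for a fixed small $\nu$?

## Appendix A. Proofs of NP-hardness

*Proof of Proposition 3.1.* Take an instance of exact cover by 3-sets on $[n]$, with $n$ large. Put $k=n/3+1$ and $\delta=2^{-k^2}$. Let $\theta$ and $z_1,\dots,z_n$ be independent standard Gaussians.

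One special sensor observes $\theta$ with noise $\sum_{e=1}^nz_e$. For each triple, one sensor observes only the noise $\sum z_e$, summed over that triple. Every sensor also has an independent error of variance $\delta^2$.

An exact cover cancels all the $z_e$, so in that case $\mathrm{OPT}\ge\log(1+1/(k\delta^2))\ge k^2$. Any other design either omits the special sensor or leaves some $z_e$ uncovered, and then $\phi\le\log2$. For large $k$ we have $ck^2-k>\log2$. The stated guarantee would therefore find an exact cover whenever one exists. ∎

*Proof of Theorem 5.2.* Put $\varepsilon'=\varepsilon/3$. Feige's reduction for maximum coverage [10, Section 5] gives an integer $t=t(\varepsilon')$ with the following property. Given a family of $t$-element subsets of $[n]$ and $k'=n/t$, it is NP-hard to distinguish between these cases:

- some $k'$ of the sets partition $[n]$;
- every $k'$ of the sets cover at most $(1-1/e+\varepsilon')n$ elements.

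Let $\nu=p-\frac12$ with $p\ge t/\varepsilon'$. Use the construction of Section 6.3 with $h=16^{-m}$ and $k=k'(p+t)$. Here $\gamma=\frac12$, so the locations and the entries of $F$ are rationals of polynomial length. We may assume that the family has at least $k'$ sets, so that $n\le k\le m$.

Put $L=\gamma\log(1/h)$. Then $\log m=o(L)$ and $k=o(nL)$. By Lemma 6.3, every design satisfies $\phi(S)\le n_SL+o(nL)$.

In the first case, Lemma 6.3 also gives $\mathrm{OPT}\ge(1-o(1))nL$. A design with the stated guarantee thus has
$$
n_S\ge(1-1/e+3\varepsilon'-o(1))\,n .
$$

In the second case, a design of size at most $k$ has at most $k/(p+1)\le(1+\varepsilon')k'$ active clusters. Hence
$$
n_S\le(1-1/e+\varepsilon')n+\varepsilon'k't=(1-1/e+2\varepsilon')\,n .
$$
For large instances, computing $n_S$ for the returned design distinguishes the two cases. ∎
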